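\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mout}{m_{\mathrm{out}}}
\newcommand{\mrand}{m^*_{\mathrm{rand}}}
\newcommand{\mthr}{m^*_{\mathrm{thr}}}
\newcommand{\mconf}{m^*_{\mathrm{conf}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Unmasking by Confidence Gives a Linear Masked Diffusion Model a Polynomially Superlinear Storage Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A masked diffusion language model made of one linear layer can complete its training sequences from a random subset of their tokens.
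This has been studied for Hebbian and trained weights, with tokens revealed in random order and with a number $M$ of random binary sequences proportional to their length $L$.
We ask how many sequences the best weights can store, and whether the answer depends on how the next position to unmask is chosen.

We prove that it does, by a power of $L$.
In random order, no weights beat chance on the missing tokens once $M\gg L$.
Unmasking all tokens whose confidence exceeds a threshold gains at most a factor $\log^3L$.
If instead the most confident token is unmasked first, the same architecture stores $L^{1.3}$ sequences while restoring half of the missing overlap, and $L^{1+c(\varepsilon)}$ sequences while restoring all but a fraction $\varepsilon$ of it.
No real weights beat chance under this rule when $M\gg L^{3/2}\log^3L$.

The gain arises because a comparison of two confidences cancels the crosstalk they share, so that the weight matrix can be read as a two-query locally decodable code.
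The weights are explicit, and they necessarily have high precision.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Masked diffusion language models (MDLMs) generate a sequence by filling in its masked positions, and the user is free to choose which position comes next \citep{austin2021,sahoo2024}.
The diffusion picture prescribes a random choice.
In practice one often takes the position where the model is most confident \citep{chang2022,nie2025}, or all positions whose confidence passes a threshold \citep{wu2025}.
Such adaptive rules can greatly improve the accuracy of a given network \citep{kim2025}.

Discrete diffusion models also memorize, and can be viewed as associative memories in the sense of \citet{hopfield1982}, see \citet{pham2026}.
\citet{elgorni2026} made this quantitative with the linear score model (LSM), an MDLM with a single dense layer, trained on $M=\alpha L$ random binary patterns of length $L$.
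For Hebbian weights and for the minimizer of the diffusion loss, they computed how well a partly masked pattern is restored, either in one step or token by token in random order.

Since \citet{cover1965} and \citet{gardner1988}, the performance of a learning rule has been measured against that of the best possible weights.
Here we pose this storage problem for the LSM.
One expects a capacity linear in $L$: each token is written once, by its own perceptron, and a perceptron with $L$ inputs fits about $2L$ random labels however precise its weights are.
We find that this is correct for random order, and wrong by a power of $L$ when tokens are unmasked in order of confidence.

Threshold units are known to store more when they are used repeatedly \citep{koiran1998}.
The closest results concern autoregressive chain of thought \citep{joshi2025}, where \citet{doronarad2026} recently proved that one threshold unit with $d$ weights, iterated at least $d^2$ times, has VC dimension $\Theta(d^2)$.
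In the LSM no unit can write twice, and the rest of the network learns nothing about a unit's field except when, and with which sign, the unit fires.
Our gain comes from the competition between units.
The computational power of such winner-take-all operations was pointed out by \citet{maass2000}.
We are not aware of an earlier superlinear lower bound, or subquadratic upper bound, on the capacity of a linear MDLM decoded by confidence.

The proofs borrow several ideas.
Storing many labels in the digits of one real number is the bit extraction technique of \citet{bartlett1998}.
The code through which we share these numbers among rows is a variant of the protocol of \citet{babai2003} for the generalized addressing function, which is closely related to two-server private information retrieval with short queries \citep{beimel2005}.
We build it with the polynomial method of \citet{frankl1981}, applied to ternary vectors as in \citet{raigorodskii2000}.
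The upper bound combines $\varepsilon$-nets \citep{haussler1987} with the random subset argument of \citet{katz2000}.

The results appear in the following order.
\begin{itemize}
\item In Section~\ref{sec:problem} we define the storage problem for three unmasking rules, and show that the capacity in random order is at most linear.
\item In Section~\ref{sec:lower} we store up to $L^{1.3}$ patterns under the confidence rule. In particular, retrieval can be made asymptotically complete at every finite load $\alpha$.
\item In Section~\ref{sec:upper} we bound the capacity by $L^{3/2}\log^3L$ for the confidence rule and by $L\log^3L$ for the threshold rule, for arbitrary real weights.
\end{itemize}

\section{The Storage Problem}\label{sec:problem}

\subsection{Model and Unmasking Rules}

A state is a vector $x\in\{-1,0,+1\}^L$, where $0$ denotes a masked token.
The binary LSM of \citet{elgorni2026} assigns to a masked position $i$ the probabilities
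\begin{equation}
  p(x_i=\pm1\,|\,x)=\frac{1}{1+e^{\mp h_i(x)}},\qquad h_i(x)=\sum_{j=1}^L W_{ij}x_j,
\end{equation}
where we have absorbed the normalization into $W\in\RR^{L\times L}$.
Decoding is greedy: the selected position receives the value $\sign h_i(x)$ and is never changed again.
We compare three ways of selecting it.
\begin{itemize}
\item The \textbf{random rule} visits the positions in a uniformly random order.
\item The \textbf{threshold rule} has $L$ steps. At step $s<L$ it writes every masked position with $|h_i(x)|>\theta_s$, and at step $L$ it writes the rest. The thresholds are optimized together with $W$.
\item The \textbf{confidence rule} writes, at each step, the masked position with the largest $|h_i(x)|$. Equivalently, it makes the move $x_i\leftarrow\varsigma$, with $\varsigma=\pm1$, that maximizes $\varsigma h_i(x)$.
\end{itemize}
Ties are broken by a fixed ordering of the moves.
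For binary tokens, ranking by top probability, by margin or by entropy gives the same confidence rule.

The dataset $\mathcal D$ consists of independent uniform patterns $\xi^1,\dots,\xi^M\in\{\pm1\}^L$.
A \textbf{cue} for $\xi^\mu$ is obtained by masking each token independently with a fixed probability $t\in(0,1)$.
Writing $\hat x^\mu$ for the output of the decoder started from this cue, we define
\begin{equation}
  \mout=\frac1{LM}\sum_{\mu,i}\hat x^\mu_i\xi^\mu_i,
  \qquad
  m^*=\EE_{\mathcal D}\,\sup_W\,\EE_{\text{cues, orders}}\,\mout .
\end{equation}
The optimal magnetizations for the three rules are denoted by $\mrand$, $\mthr$ and $\mconf$.
The cue alone contributes $1-t$, so this value means that the missing tokens are predicted at chance level.

\subsection{Retrieval in Random Order}

All our upper bounds start from a count.
Condition on the $M$ cues and on the orders, and suppose that at most $\cN$ different outputs $(\hat x^1,\dots,\hat x^M)$ occur as the parameters vary.
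The hidden tokens are still independent uniform signs.
The overlap of a fixed output with them is therefore sub-Gaussian with variance proxy at most $LM$, and the expected maximum of $\cN$ such variables is at most $\sqrt{2LM\log\cN}$.
Moving the supremum inside the expectation gives
\begin{equation}
  m^*\le 1-t+\sqrt{\frac{2\log\cN}{LM}} .
  \label{eq:count}
\end{equation}

For the random rule we may use the same order for all patterns, since this leaves $\EE\,\mout$ unchanged.
Once the outputs at the first $s-1$ positions of the order are given, the $M$ inputs seen by the next row are fixed.
Homogeneous halfspaces in $\RR^L$ have VC dimension $L$, so by Sauer's lemma this row can label its inputs in at most $(e\alpha)^L$ ways when $\alpha=M/L\ge1$.
This is the usual count for feedforward networks \citep{baum1989}.
It gives $\cN\le(e\alpha)^{L^2}$, and hence
\begin{equation}
  \mrand\le 1-t+\sqrt{\frac{2\log(e\alpha)}{\alpha}} .
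  \label{eq:rand}
\end{equation}
In random order, no choice of weights goes beyond the proportional regime studied by \citet{elgorni2026}.

\section{Retrieval in Order of Confidence}\label{sec:lower}

Under the confidence rule the order depends on the pattern and on the weights, so the rows can no longer be counted one after the other.
The conclusion of Eq.~\eqref{eq:rand} fails as well.

\begin{theorem}\label{thm:lower}
Fix $t\in(0,1)$ and an integer $k\ge1$.
If $L\to\infty$ with $M\le L^{1+0.3/k}$, then
\begin{equation}
  \mconf\ge 1-\frac{t}{k+1}-o(1).
\end{equation}
In particular, $\mconf\to1$ whenever $M\le L^{1+o(1)}$.
\end{theorem}

For example, with half of the tokens masked and $M=L^{1.3}$, the magnetization can be raised from $1/2$ to $3/4$.
At $M=L\log^4L$, the optimal magnetization tends to $1$ under the confidence rule and to $1-t$ under the random rule.
We explain the mechanism here, and complete the proof in \ref{ap:machine} and \ref{ap:program}.

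\subsection{Reading a Real Number by Comparisons}

Encode $D$ tokens of a pattern in the number $z=\sum_{i\le D}2^{-i}\xi_i$, and let $X=\sum_{i\le D}2^{-i}x_i$, which is linear in the state.
If the tokens written so far are correct and some are still masked, then
\begin{equation}
  \sign(z-X)=\sign\sum_{i\,:\,x_i=0}2^{-i}\xi_i=\xi_{i_0},
  \label{eq:digit}
\end{equation}
where $i_0$ is the first masked position.
Suppose that two auxiliary positions have fields $C+(z-X)$ and $C-(z-X)$, with $C$ large and positive.
Which of the two is unmasked first reveals $\xi_{i_0}$.
Each comparison uses up an auxiliary position, so reading $\Theta(L)$ tokens takes $\Theta(L)$ pairs of rows that all have access to $z$.

Copying $z$ into these rows would cost one weight per row for each pattern, and would give $M=O(L)$ again.
However, the outcome of the comparison does not depend on $C$.
This term may contain crosstalk from all the other patterns, provided that it is exactly the same in the two rows.

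\subsection{A Code with Matched Crosstalk}

Let $d=13p$ with $p$ odd.
Let $\cA\subset\{0,\pm1\}^d$ be the set of words with exactly $4p$ entries $+1$ and $p$ entries $-1$, and let
\[
  \cT=\Big\{T\in\{0,1,2\}^d:\ |T|:=\sum_cT_c\le 7p/2\Big\}.
\]
For $v\in\cA$ we write $v^T=\prod_cv_c^{T_c}\in\{0,\pm1\}$, with $0^0=1$.
We denote by $\bar v\in\FF_2^d$ the reduction of $v$ modulo $2$, and set $\chi_v(y)=(-1)^{\bar v\cdot y}$ for $y\in\FF_2^d$.
Since $5p$ is odd, $\chi_v(y+\bar v)=-\chi_v(y)$.

\begin{lemma}\label{lem:code}
For any real numbers $(z_v)_{v\in\cA}$ there are vectors $w_y\in\RR^{\cT}$, $y\in\FF_2^d$, such that for all $v$ and $y$
\begin{equation}
  \sum_{T\in\cT}w_y(T)\,v^T=\chi_v(y)\,z_v+C_v(y),
  \qquad C_v(y+\bar v)=C_v(y).
  \label{eq:code}
\end{equation}
Moreover $|\cT|\le2^d$ and $|\cA|/|\cT|\ge(d+1)^{-3}(26/21)^d$.
\end{lemma}

\begin{proof}
We have $\langle v,v\rangle=5p$, and $-2p\le\langle v,v'\rangle<5p$ for distinct words.
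This range contains $(7p-1)/2$ odd integers.
Let $P$ be the real polynomial of that degree which vanishes on them and has $P(5p)=1$.
Using $v_c^3=v_c$ we can expand $P(\langle v,v'\rangle)=\sum_{T\in\cT}a_{v'}(T)\,v^T$.
Define $w_y=\sum_{v'}z_{v'}\chi_{v'}(y)\,a_{v'}$.
The left side of Eq.~\eqref{eq:code} becomes
\[
  \sum_{v'}z_{v'}\chi_{v'}(y)P(\langle v,v'\rangle)
  =\chi_v(y)z_v+\sum_{v':\,\langle v,v'\rangle\text{ even}}z_{v'}\chi_{v'}(y)P(\langle v,v'\rangle).
\]
In the last sum $\chi_{v'}(\bar v)=1$, so it is unchanged by $y\mapsto y+\bar v$.

For the sizes,
\[
  |\cT|\le\sum_{T\in\{0,1,2\}^d}4^{7p/2-|T|}=2^{7p}\Big(\frac{21}{16}\Big)^{13p}=\Big(\frac{21^{13}}{2^{45}}\Big)^p,
\]
which is at most $2^d$ because $21^{13}<2^{58}$.
The standard entropy bound on a multinomial coefficient gives
\[
  |\cA|=\frac{(13p)!}{(8p)!\,(4p)!\,p!}\ge(d+1)^{-3}\Big(\frac{13^{13}}{2^{32}}\Big)^p.
\]
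Dividing the two estimates proves the last claim.
\end{proof}

Think of $w_y$ as part of a row of $W$.
If the values $v^T$ are written in the corresponding columns, then each pair of rows $\{y,y+\bar v\}$ sees $\pm z_v$ on top of a common crosstalk.
Repeating the code over disjoint groups of columns stores $|\cA|/|\cT|$ numbers per column.
We can afford $2^d=L^{1-o(1)}$ different rows, and $\log_2(26/21)>0.308$, which accounts for the exponent at $k=1$.
In that case half of the positions are spent on comparisons.
Superposing $k$ copies of the code makes each comparison return $k$ tokens, at the price of $2^{dk}$ different rows.

It remains to have the network find $v$ from the cue, schedule the comparisons and copy their outcomes.
All of this must work although the cue has already filled a fraction $1-t$ of the auxiliary positions with random signs.
These steps are carried out in the appendices.

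\subsection{The Role of Precision}

If each weight is restricted to a fixed set of $2^\beta$ values, then $\cN\le2^{\beta L^2}$, and Eq.~\eqref{eq:count} rules out retrieval for $M\gg\beta L$.
A polynomially superlinear capacity therefore requires polynomially many bits per weight.
By Eq.~\eqref{eq:rand}, the random rule cannot exploit such precision, while by Theorem~\ref{thm:lower} the confidence rule can.

\section{An Upper Bound for Arbitrary Weights}\label{sec:upper}

Counting the possible moves one step at a time gives $\log\cN=O(L^3\log(LM))$, which leaves room for about $L^2$ patterns.
The true capacity is much smaller.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for all $L\ge2$, $M\ge1$ and $t\in(0,1)$,
\begin{equation}
  \begin{aligned}
  \mconf&\le1-t+c\,\Big(\frac{L^{3/2}\log^3(LM)}{M}\Big)^{1/4},\\
  \mthr&\le1-t+c\,\Big(\frac{L\log^3(LM)}{M}\Big)^{1/4}.
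  \end{aligned}
\end{equation}
\end{theorem}

The proof, given in \ref{ap:upper}, compresses the $M$ decoding trajectories.
We record a small sample of them and fit any matrix $W'$ to this sample.
A set of $\sqrt L$ rows has only $L^{3/2}$ parameters.
Once the sample is somewhat larger than that, $W'$ gets all comparisons within such a set right on most trajectories.
On the other hand, a random set of $\sqrt L$ rows has a constant chance of containing one of any $\Theta(L)$ disjoint pairs.
The errors of $W'$ on a typical trajectory must then be covered by $o(L)$ positions, and it is enough to record when and how these are written.

For the threshold rule each decision involves one row, and the same argument applies with sets of about one row.
Thus an adaptive order does not by itself give a polynomial gain.
The gain requires that positions be compared with each other.
Allowing biases, or separate weights for the mask symbol, changes only the constants in Eq.~\eqref{eq:rand} and Theorem~\ref{thm:upper}.

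\section{Conclusions}

The storage capacity of a masked diffusion model depends on its sampler as well as on its architecture.
For the LSM it is $O(L)$ in random order and $O(L\log^3L)$ with confidence thresholds.
With confidence ranking it lies between $L^{1.3}$ and $O(L^{3/2}\log^3L)$, although each unit still writes only one token.

We have not determined the exact exponent.
Our lower bound also trades exponent for accuracy, and it concerns the magnetization rather than the recovery of every token.
We do not know whether $\mout\to1$ is possible at a fixed exponent above $1$.
Finally, as in Gardner's problem, the result is about the best weights.
How much of the gap can be realized by training, at realistic precision, is an open question.

\appendix

\section{Programming the Confidence Decoder}\label{ap:machine}

In this appendix and the next, $\ell=\log L$, and constants may depend on $t$ and $k$.
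We call an event \emph{likely} if it fails with probability $e^{-\Omega(\ell^2)}$.
Polynomially many likely events hold simultaneously with probability $1-o(1)$.
Each claim of this kind below follows from Hoeffding's inequality.

\subsection{Programs}

A \textbf{program} has two kinds of units.
A \emph{data cell} holds a value in $\{0,\pm1\}$, and the initial values of the data cells are the input.
A \emph{counter} $c$ has a capacity $K_c$ and a reading $n_c\in\{0,\dots,K_c\}$, initially $0$.
Each unit $u$ has a \emph{form} $f_u$, which is a fixed affine function of the data values and readings.

The program is a sequence of \emph{phases} $s=1,\dots,S$.
Phase $s$ lists some units, each with a threshold $\theta_{su}$ and a sign $\varsigma_{su}$, which is $+1$ for counters.
The \emph{margin} of a listed counter, or of a listed masked data cell, is $\varsigma_{su}f_u-\theta_{su}$.
As long as some margin is positive, a unit with the largest margin \emph{fires}: a data cell takes the value $\varsigma_{su}$, and a counter increases by one.
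When no margin is positive, the next phase begins.
Ties may be resolved arbitrarily.
A run is \emph{regular} if no margin is ever zero and no counter with positive margin is full.

\begin{lemma}\label{lem:machine}
A program with $D_0$ data cells, $C_0$ counters and $S\ge1$ phases can be implemented on
\begin{equation}
  D_0+\frac{1+o(1)}{t}\sum_cK_c+O\big(\ell^6(C_0+S)\big)
  \label{eq:size}
\end{equation}
positions, provided that this number is at most $L$.
Precisely, there is a matrix $W$, depending only on the program, with the following property.
Let $x_{\rm data}$ be the restriction of the cue of a uniform pattern to the $D_0$ data positions.
Outside an event of probability $o(1)$, if all runs on the inputs $\pm x_{\rm data}$ are regular, then there are a sign $\epsilon$ and a complete run on $\epsilon x_{\rm data}$ such that the confidence decoder writes $\epsilon$ times each data value written in that run.
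\end{lemma}

\subsection{Proof of Lemma~\ref{lem:machine}}

We first allow biases in the fields, and remove them at the end.

\paragraph{Layout}
Add a \emph{sentinel} counter $c_s$ of capacity $1$ for each phase.
Represent each counter, including the sentinels, by
\[
  A=\big\lceil(1+1/\ell)\max(K_c,\ell^6)/t\big\rceil
\]
\emph{main} positions and $\lceil A/\ell\rceil$ \emph{tare} positions.
Define its reading in a state $x$ as
\[
  n_c(x)=\sum_{j\text{ main or tare}}x_j-\lceil A/\ell^2\rceil .
\]
In the cue it is likely that this sum is at most $A/\ell^2$ in absolute value, so that $-3A/\ell^2\le n_c\le0$.
It is also likely that at least $K_c$ main positions and at least $3A/\ell^2$ tare positions are masked.

Reserve $\lceil\ell^6\rceil$ \emph{starter} positions and put $Z(x)=\lceil\ell^5\rceil-\sum_{j\text{ starter}}x_j$.
It is likely that this sum is at most $\ell^5/2$ in absolute value and that at least $2\ell^5$ starter positions are masked.
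We assume all these events, which are invariant under a global change of sign of the cue.
The number of positions used is as in Eq.~\eqref{eq:size}.

\paragraph{Fields}
Let $\pi_s=n_{c_{s-1}}-n_{c_s}$, with the convention $n_{c_0}=1$.
We set
\begin{equation}
  h_i=
  \begin{cases}
    f_u+\sum_{s\text{ listing }u}\pi_s\,\varsigma_{su}(B-\theta_{su}) & i\text{ a data or main position of }u,\\
    B\,\pi_s & i\text{ a main position of }c_s,\\
    B'Z-n_c-\tfrac12 & i\text{ a tare position of }c,\\
    B'Z & i\text{ a starter position},
  \end{cases}
  \label{eq:fields}
\end{equation}
and $h_i=0$ at unused positions.
These fields are affine in $x$.
Choose $B>2L+\max|f_u|+\max|\theta_{su}|$, with the maximum taken over all states.
Then choose $B'$ larger than the absolute value of the fields in the first two lines, again over all states.

\paragraph{Initialization}
While $Z\ge1$, the starter field exceeds in absolute value every field in the first two lines.
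A tare position beats it exactly when its counter has a negative reading.
The decoder therefore writes $+1$ in tare positions until all readings are $0$.
It then writes $+1$ in starter positions until $Z=0$.
There are enough masked positions for both operations, and no data or main position has been touched.
From this point until the end of the program, tare and starter fields are smaller than $B$ in absolute value.

\paragraph{Phases}
Suppose that the first $s-1$ sentinels read $1$ and the others read $0$, so that $\pi_{s'}=\II(s'=s)$.
A masked main position of $c_s$ has field $B$.
A position of a listed unit has $\varsigma_{su}h_i=B+\text{margin}>0$.
Every other position has $|h_i|<B$.
If some margin is positive, the decoder thus fires a unit of largest margin, with the prescribed sign.
Regularity guarantees that a counter with positive margin still has a masked main position.
If all margins are negative, the decoder fires $c_s$, and phase $s+1$ begins.
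By induction it performs a complete run, and later steps cannot change the values written.

\paragraph{Removing the biases}
Reserve one more position $o$ and replace each bias $b_i$ by the coupling $b_ix_o$.
Give $o$ the field $B''\sum_a2^ax_{j_a}$, where $j_1,\dots,j_{\lceil\ell^2\rceil}$ are further positions with zero field.
It is likely that one of these is revealed, and then the sum is a nonzero integer.
For $B''$ large, position $o$ is therefore either in the cue or written first.
Let $\epsilon$ be its value.
From then on the fields at $x$ are $\epsilon$ times those of Eq.~\eqref{eq:fields} at $\epsilon x$.
Hence $\epsilon x$ evolves as described above, up to the resolution of ties. \qed

\section{The Retrieval Program}\label{ap:program}

We now prove Theorem~\ref{thm:lower}.

\subsection{Parameters and Stored Numbers}

Let $d$ be the largest odd multiple of $13$ with $2^{dk}\le L/\ell^{15}$, and set
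\[
  Q=2^{dk},\quad R=\lceil\ell^8\rceil,\quad N=QR,\quad
  D=\Big\lceil\frac{(1+1/\ell)N}{t}\Big\rceil,\quad
  J=\Big\lfloor\frac{L}{\ell^7|\cT|}\Big\rfloor .
\]
The data cells $x_{gai}$ are arranged in \emph{modules} $g\le G$, each made of \emph{tracks} $a\le k$, each with cells $i\le D$.
The number $G=\Theta(L/N)$ is fixed below.
It is likely that every track has at least $N$ masked cells.
The program will restore the first $N$ of them.

Because of the sign in Lemma~\ref{lem:machine}, we store the $2M$ signed patterns $\zeta=\pm\xi^\mu$, restricted to the data cells.
By Lemma~\ref{lem:code} and $2^d=L^{1/k-o(1)}$, we have $J\ge1$ and
\[
  J|\cA|\ge L^{1+\log_2(26/21)/k-o(1)}\ge2M
\]
for large $L$.
Give each signed pattern a distinct label $(j,v)\in\{1,\dots,J\}\times\cA$, and define
\[
  z^{gaj}_v=\sum_{i\le D}2^{-i}\zeta_{gai},\qquad X_{ga}=\sum_{i\le D}2^{-i}x_{gai},
\]
with $z^{gaj}_v=0$ for unused labels.
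For each $(g,a,j)$, Lemma~\ref{lem:code} provides vectors $w^{gaj}_y$ and crosstalk terms $C^{gaj}_v$.
In what follows the input is a cue of the signed pattern $\zeta$, whose label is $(j,v)$.

\subsection{Finding the Label}

A \emph{flag} with form $f$ is a counter of capacity $1$ whose actual form is $f$ minus a very large multiple of its own reading.
When listed, it turns on if $f$ exceeds the threshold, and once it is on its margin is negative.
All our flags have integer-valued forms and half-integer thresholds.
In particular a flag can compute the conjunction of any $\{0,1\}$-valued affine forms, by thresholding their sum.

Write each label as a string of $O(\ell)$ bits: the binary digits of $j$, the indicator of $\supp v$, and the indicator of $v^-=\{c:v_c=-1\}$.
Split the signed patterns into $O(1+M\ell^2/L)$ batches of size at most $L/\ell^2$, none containing both $\xi^\mu$ and $-\xi^\mu$.
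For each batch and each bit, introduce a \emph{detector} flag with form $\sum_{\zeta'}\langle\zeta',x\rangle$.
The sum runs over the members of the batch for which that bit is $1$.

Let $n_{\rm cue}=\Theta(L)$ be the number of revealed data cells, which is likely to be $(1+o(1))(1-t)GkD$.
The terms $\zeta'=\pm\zeta$ contribute $n_{\rm cue}$ if $\zeta$ occurs in the sum, and at most $0$ otherwise.
Given the cue, the other terms form a sum of at most $n_{\rm cue}L/\ell^2$ independent signs, which is likely to be at most $n_{\rm cue}/4$ in absolute value.
The first phase lists all detectors, with threshold $\lfloor(1-t)GkD/2\rfloor+\frac12$.
After it, each bit of the label equals the sum of the corresponding detector readings over the batches.

The second phase computes, as conjunctions of these bits and their negations, one \emph{indicator} flag for each possible value of $j$, of $\supp v$ and of $v^-$.
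There are at most $J+2^{d+1}$ of them.
From now on, any function of one of these three quantities is a linear form in the readings.

\subsection{Contests}

Each module has a \emph{memory} counter for every $y\in(\FF_2^d)^k$ and $\sigma\in\{\pm1\}^k$.
Its reading is $n_{gy\sigma}$ and its capacity is $K=\lceil(1+1/\ell)2^{-k}R\rceil$.
For $u\in(\FF_2^d)^k$, \textbf{contest} $u$ consists of the $2^k$ pairs $(y,\sigma)$ such that
\[
  y_a=u_a\ \text{ if }\sigma_a=+1,\qquad y_a=u_a+\bar v\ \text{ if }\sigma_a=-1 .
\]
The $Q$ contests partition the pairs $(y,\sigma)$.
The \emph{orientation} of contest $u$ is the vector $\eta$ with $\eta_a=\chi_v(u_a)$.
Every member of the contest satisfies
\begin{equation}
  \eta_a\chi_v(y_a)=\sigma_a\qquad\text{for all }a .
  \label{eq:orient}
\end{equation}
Since $\bar v\ne0$, each orientation occurs $Q/2^k$ times.
Fix an enumeration $\eta^1,\dots,\eta^{2^k}$ of $\{\pm1\}^k$.
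For each $\bar v$, number the contests from $1$ to $Q$ so that the $b$-th block of $Q/2^k$ consecutive contests has orientation $\eta^b$.
Let $\rho(y,\sigma)$ be the number of the contest containing $(y,\sigma)$.
It depends on the label only through $\supp v$, so it is a linear form.
The program goes through the contests in this order, using two more families of flags shared by all modules.

\paragraph{Gates}
For each $(y,\sigma)$ take two flags with form $-\rho(y,\sigma)$.
A phase just before contest number $\rho$ lists them with thresholds $-\rho-\frac12$ and $-\rho+\frac12$.
During this contest the first reading minus the second is
\[
  E_{y\sigma}=\II\big(\rho(y,\sigma)=\rho\big).
\]

\paragraph{Addresses}
For each $b\le2^k$, $j'\le J$ and $T\in\cT$ take two flags $A^\pm_{bj'T}$, listed in one phase just before block $b$.
They compute the conjunction of the three conditions
\[
  j=j',\qquad\supp T\subset\supp v,\qquad(-1)^{\sum_{c\in v^-}T_c}=\pm1 .
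\]
The difference $A^+_{bj'T}-A^-_{bj'T}$ of their readings is $0$ before block $b$, and is $\II(j=j')\,v^T$ from then on.
With $\eta^0=0$, define the linear forms
\[
  F_{gy}=\sum_{b,j',T}\big(A^+_{bj'T}-A^-_{bj'T}\big)\sum_a\big(\eta^b_a-\eta^{b-1}_a\big)\,w^{gaj'}_{y_a}(T).
\]
During block $b$ the sum telescopes to $\sum_a\eta^b_a\sum_Tw^{gaj}_{y_a}(T)v^T$.
By Eqs.~\eqref{eq:code} and~\eqref{eq:orient}, each member $(y,\sigma)$ of the current contest $u$ has
\begin{equation}
  F_{gy}-\sum_a\sigma_aX_{ga}
  =\sum_a\eta^b_aC^{gaj}_v(u_a)+\sum_a\sigma_a\big(z^{gaj}_v-X_{ga}\big).
  \label{eq:contest}
\end{equation}
The first term on the right is the same for all members.
By Eq.~\eqref{eq:digit}, as long as the data written so far are correct, there is a unique maximizer.
Its $\sigma_a$ is the true value of the first masked cell of track $a$.

\subsection{Rounds}

Let $\Delta=\lceil D/\ell\rceil$.
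Give each track an \emph{offset} counter of capacity $2\Delta$, with reading $O_{ga}$, and define
\[
  Y_{ga}=\sum_{y,\sigma}\sigma_an_{gy\sigma}-\sum_ix_{gai}+O_{ga}-\Delta,
  \qquad
  N_g=\sum_{y,\sigma}n_{gy\sigma}.
\]
It is likely that $|\sum_ix_{gai}|<\Delta$ in the input.
The offset counter has form $-Y_{ga}$ and is listed with threshold $\frac12$ in the third phase, before any contest.
This brings every $Y_{ga}$ to $0$.

Each data cell of track $(g,a)$ has form $Y_{ga}$.
The memory counter $(g,y,\sigma)$ has form
\[
  F_{gy}-\sum_a\sigma_aX_{ga}+\Lambda\,(E_{y\sigma}-N_g),
\]
where $\Lambda$ exceeds twice the largest possible value of $|F_{gy}-\sum_a\sigma_aX_{ga}|$.
Each contest lasts $R$ rounds, and we number all rounds consecutively by $r=1,\dots,N$.
Round $r$ has three phases, which list:
\begin{enumerate}
\item all memory counters, with threshold $\Lambda(\frac32-r)$;
\item all data cells $(g,a,i)$, with sign $+1$ and threshold $\frac12+\frac{i}{4D}$;
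\item all data cells, with sign $-1$ and the same thresholds.
\end{enumerate}

We claim that before round $r$ we have $N_g=r-1$ and $Y_{ga}=0$, and that in each track exactly the first $r-1$ initially masked cells have been written, all correctly.
This holds for $r=1$.
Suppose that it holds for $r$.
In the first phase the margin of a memory counter is
\[
  F_{gy}-\sum_a\sigma_aX_{ga}+\Lambda\big(E_{y\sigma}-N_g+r-\tfrac32\big).
\]
It is positive exactly when the counter belongs to the current contest and its module has not yet fired in this phase.
Modules do not affect each other.
So one counter fires in each module, namely the maximizer of Eq.~\eqref{eq:contest}.
After this, $Y_{ga}$ equals the true value of the first masked cell of the track.
In the second or the third phase, according to this value, all masked cells of the track have positive margin, and the first one has the largest.
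It is written correctly, which resets $Y_{ga}$ to $0$ and stops the others.
This proves the claim for $r+1$.

No margin in this description is zero, and the offset counters stay below capacity.
A memory counter fires only during its own contest, once for each round in which the $k$ values being restored equal its $\sigma$.
Given the mask these values are independent uniform signs.
The number of such rounds is thus binomial with parameters $R$ and $2^{-k}$, and is likely to be smaller than $K$.
Hence, with probability $1-o(1)$, all runs on both signs of the cue are regular and restore $N$ cells in every track.

\subsection{Size and Final Magnetization}

There are $O(L/\ell^7)$ flags and phases in total, which cost $O(L/\ell)$ positions in Eq.~\eqref{eq:size}.
A module has $kD=(1+o(1))kN/t$ data cells.
It also has $2^kQ+k=o(N/\ell^6)$ counters, of total capacity $(1+o(1))N$.
It therefore occupies $(1+o(1))(k+1)N/t$ positions, and we can take
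\[
  G=(1-o(1))\frac{tL}{(k+1)N}.
\]
Let $W$ be the matrix given by Lemma~\ref{lem:machine}.
For either value of $\epsilon$, the run restores entries of $\epsilon\xi^\mu$, so the decoder writes entries of $\xi^\mu$.

The revealed tokens contribute $1-t$ to the expected magnetization.
A masked position outside the data cells contributes zero, because its true value is independent of both $W$ and the cue.
The expected number of masked data cells is $tGkD=(1+o(1))GkN$, and with probability $1-o(1)$ at least $GkN$ of them are correct.
We conclude that
\[
  \mconf\ge1-t+(1-o(1))\frac{GkN}{L}=1-\frac{t}{k+1}-o(1).
\]
If $M\le L^{1+o(1)}$ this holds for every fixed $k$, which gives the last statement of Theorem~\ref{thm:lower}. \qed

\section{Counting Decoding Trajectories}\label{ap:upper}

We prove both bounds of Theorem~\ref{thm:upper} at once, setting $q=2$ for the confidence rule and $q=1$ for the threshold rule.
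In the latter case $W$ includes the thresholds.
Write $\Gamma=\log(LM)$ and $H=L^{2-1/q}$.
The constants $c_1,c_2,\dots$ are absolute.

Fix the $M$ cues.
A \emph{trajectory} specifies, for each initially masked position, the step at which it is written and the value it receives.
There are at most $(2L)^L$ trajectories from each cue.
Let $\tau_1,\dots,\tau_M$ be the trajectories produced by some $W$.
We show that this tuple has a short description.

\subsection{Tests}

We attach to each trajectory a collection of \emph{tests} on a parameter $W'$, each with a support of at most $q$ positions.
\begin{itemize}
\item For the confidence rule, suppose that the trajectory makes the move $(i,\varsigma)$ in state $x$. For each other move $(j,\varsigma')$ available in $x$, we test whether $W'$ prefers $(i,\varsigma)$ to $(j,\varsigma')$ in that state. The support is $\{i,j\}$.
\item For the threshold rule, consider a step $s$ with state $x$ and a position $i$ masked in $x$. We test whether $W'$ treats $i$ at this step as the trajectory does. The support is $\{i\}$.
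\end{itemize}
A parameter reproduces a trajectory exactly when it passes all its tests.
The outcome of a test is determined by the sign of $\varsigma h_i(x)-\varsigma'h_j(x)$ in the first case, and by the signs of $h_i(x)$ and $h_i(x)\pm\theta_s$ in the second.
The states $x$ are those of the fixed trajectories, so these expressions are linear in $W'$.

For a nonempty set $I$ of positions, let $\mathcal B_I(W')$ be the set of indices $\mu$ such that $W'$ fails a test of $\tau_\mu$ supported in $I$.
This set is determined by the signs of at most $3ML^2$ linear forms in at most $2L|I|$ variables.
Recall that $a$ linear forms in $b$ variables have at most $\sum_{i\le b}\binom ai2^i\le(2a+1)^b$ sign vectors in $\{-,0,+\}^a$.
Hence $\mathcal B_I(W')$ takes at most $e^{c_1L|I|\Gamma}$ values as $W'$ varies.

\subsection{A Sample That Controls Every Set of Rows}

Draw $n$ independent uniform indices from $\{1,\dots,M\}$.
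They miss a given set of density at least $\varepsilon$ with probability at most $e^{-\varepsilon n}$.
Take $\varepsilon=c_2L|I|\Gamma/n$, and apply a union bound over $I$ and over the possible values of $\mathcal B_I$.
The total probability is at most $\sum_{r\ge1}L^re^{-(c_2-c_1)Lr\Gamma}$, which is less than $1$ for $c_2$ large.
So there is a sample such that every $W'$ reproducing the sampled trajectories satisfies
\begin{equation}
  |\mathcal B_I(W')|\le\frac{c_2ML|I|\Gamma}{n}\qquad\text{for all }I .
  \label{eq:net}
\end{equation}
For each list of indices and trajectories that some parameter reproduces, choose one such parameter once and for all.
Let $W'$ be the one chosen for our sample.

For each $\mu$, take a maximal family of pairwise disjoint supports of tests of $\tau_\mu$ failed by $W'$.
Let $e_\mu\le L$ be its size and $U_\mu$ its union.
Then $|U_\mu|\le2e_\mu$, and $W'$ passes every test of $\tau_\mu$ whose support avoids $U_\mu$.

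Now let $I$ contain each position independently with probability $L^{-1/q}$, and put $\mathcal B_\emptyset=\emptyset$.
Each of the $e_\mu$ disjoint supports lies in $I$ with probability at least $1/L$, independently of the others.
The probability that $\mu\in\mathcal B_I(W')$ is thus at least $1-(1-1/L)^{e_\mu}\ge e_\mu/(2L)$.
Averaging Eq.~\eqref{eq:net} over $I$, with $L\,\EE|I|=H$, we obtain
\begin{equation}
  \sum_\mu|U_\mu|\le\frac{4c_2MLH\Gamma}{n}.
  \label{eq:cover}
\end{equation}

\subsection{Reconstruction}

Our description consists of the $n$ sampled indices with their trajectories, together with the quadruple $(\mu,i,\text{step},\text{value})$ for every $\mu$ and every $i\in U_\mu$.
The first part determines $W'$.
Each $\tau_\mu$ can then be recovered one step at a time.

For the confidence rule, if a position of $U_\mu$ is recorded for the current step, we write it.
Otherwise the true move lies outside $U_\mu$.
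It is preferred by $W'$ to every other move outside $U_\mu$, and this identifies it.
For the threshold rule, we follow the record on $U_\mu$ and we follow $W'$ elsewhere.

There are at most $(M(2L)^L)^n$ samples, and each quadruple takes at most $2ML^2$ values.
By Eq.~\eqref{eq:cover}, the number of possible tuples of trajectories, and hence of outputs, satisfies
\[
  \log\cN\le c_3\Big(nL\Gamma+\frac{MLH\Gamma^2}{n}\Big).
\]
Choosing $n=\lceil\sqrt{MH\Gamma}\rceil$ gives $\log\cN\le c_4LM\sqrt{H\Gamma^3/M}$, uniformly over the cues.
Theorem~\ref{thm:upper} now follows from Eq.~\eqref{eq:count}. \qed

\end{document}
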